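\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Price of Keeping the FDR Bound $\pi_0\alpha$ in Two-Sided\\
Gaussian Mean Testing with Unknown Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
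\citet{GS26} control the false discovery rate (FDR) of $d$ two-sided $z$-tests with unknown correlations by using an independent Wishart matrix with $n\ge d$ degrees of freedom. We ask how far $n$ can be reduced. We consider all procedures that keep the Benjamini--Hochberg (BH) bound $\FDR\le\pi_0\alpha$, where $\pi_0$ is the proportion of true nulls, for every mean vector and correlation matrix. We compare them with BH on independent data. When $n=0$, every such procedure pays the Benjamini--Yekutieli factor $\log d$, up to a constant. More precisely, suppose a procedure must reject a set lying between those of BH at levels $\kappa\alpha/\log r$ and $\alpha$ whenever the latter has at most $r$ elements. If $r\to\infty$ and $r=d^{o(1)}$, the best success probability that can be guaranteed for all means tends to $\min(1,4/\kappa)$. For $r=d$, we obtain lower and upper bounds of this form with constants $4$ and $6.61$. When $n\ge1$, the logarithmic factor disappears provided that $n$ or the number of discoveries is large. Matching BH at a fixed level below $\alpha$, with probability tending to one uniformly in the means, is possible if and only if $n\to\infty$. The impossibility results concern the bound $\pi_0\alpha$, not the weaker requirement $\FDR\le\alpha$.
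\end{abstract}

\section{Introduction}\label{sec:intro}
Applied at level $\alpha$ to $d$ independent $p$-values, the procedure of \citet{BH95} has FDR at most $\pi_0\alpha$, where $\pi_0$ is the proportion of true null hypotheses. We call this the \emph{BH bound}. It remains true under positive regression dependence \citep{BY01,Sarkar02}. Under arbitrary dependence it is restored by the Benjamini--Yekutieli (BY) correction, which divides the level by $\sum_{k\le d}1/k\sim\log d$. This correction is sharp for general $p$-values \citep{GuoRao08}, but the known extremal distributions are not Gaussian, as \citet{ShangGuo26} point out.

For two-sided Gaussian tests, BH does need some correction \citep{Dobriban26,Lei26}. If the correlation matrix is known, the BH bound can be kept by conditional calibration \citep{FL22} or by shifting the $p$-values \citep{SZ25}. For example, Theorem~2.8 of \citet{GS26} gives this bound for a common shift no larger than any of the conditional variances $\tau_i=1-R_i^2$. For unknown correlations, \citet{GS26} replace the $\tau_i$'s by lower confidence bounds computed from a Wishart matrix with $n\ge d$ degrees of freedom, and prove $\FDR\le\alpha$. The oracle that their procedure imitates is, under independence, BH itself.

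The present paper asks how much covariance information is needed to imitate that oracle. We call a procedure \emph{valid} if it keeps the BH bound for all means and all correlation matrices. We say that it \emph{matches BH at level $a$} when its rejection set lies between those of BH at levels $a$ and $\alpha$. We obtain three results.

First, no valid procedure escapes the BY factor when $n=0$. For each such procedure and all large $d$, there is an independent configuration on which, with probability at least $1-\alpha-\eps$, it makes at most a fraction $\eps$ of the number of discoveries made by BH at level $C_\eps\alpha/\log d$ (Theorem~\ref{thm:count}). The procedure may be randomized, and it need not be symmetric, monotone or of step-up form.

Second, we study the constant (Theorem~\ref{thm:sharp}). Suppose that matching is demanded under independence, and only when BH makes at most $r$ discoveries. For $r\to\infty$ with $r=d^{o(1)}$, the highest level that can be matched with probability tending to one, uniformly in the means, is $(4+o(1))\alpha/\log r$. For $r=d$ the constant lies between $4$ and $6.61$. The constant $4$ is attained by running BH at a random level. In particular, for large $d$ there is a valid procedure that uses no covariance information and always contains BH at almost four times the BY level.

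Third, the obstruction disappears at $n=1$. For every $n\ge1$ we construct a valid procedure that, under independence, matches BH at a level close to $\alpha$ with high probability once $n$ or the number of discoveries exceeds a constant free of $d$ (Theorem~\ref{thm:wishart}). If $n$ and the required number of discoveries are both fixed, the failure probability cannot tend to zero (Theorem~\ref{thm:fixed}). Thus the oracle can be imitated under independence, uniformly in the means, exactly when $n\to\infty$, however slowly.

The closest earlier results are the following. The Gaussian examples of \citet{Dobriban26} and \citet{Lei26} concern BH alone. We borrow from them the idea of signals that move against the nulls. To defeat all procedures, we tie the signals to a single null statistic and randomize their means, so that the remaining statistics are distributed exactly as in a mixture of independent models. \citet{Wei26} obtains a harmonic lower bound for BH with Gaussian nulls and non-Gaussian alternatives. Wei also proves that BH at level $a$ has FDR $O\{a\log(1/a)\}$ under every Gaussian correlation. A level free of $d$ therefore suffices for the weaker requirement $\FDR\le\alpha$, and our lower bound separates the two requirements by a factor of order $\log d$. Dividing the BY level by a uniform random variable is an idea of \citet{XuRamdas23}; the factor $4$ and its optimality are, to our knowledge, new. Lower bounds for imitating an oracle BH procedure were proved by \citet{RV22} and \citet{MR22} when the unknown is the marginal null distribution. \citet{Oh26} uses a Wishart matrix to certify positive dependence before applying weighted BH.

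Section~\ref{sec:tools} sets up the problem and collects the tools. Section~\ref{sec:free} treats $n=0$, Section~\ref{sec:wishart} treats $n\ge1$, and Section~\ref{sec:discussion} lists what remains open.

\section{Setting and basic machinery}\label{sec:tools}

\subsection{Validity and matching}
Let
\[
\bs X\sim N_d(\bs\mu,\bs\Sigma),\qquad \bs A\sim W_d(n,\bs\Sigma),\qquad \bs X\perp\bs A,
\]
where $\bs\Sigma=(\rho_{jk})$ is an unknown positive definite correlation matrix and $n\ge0$. Thus $\bs A=(\bs\xi_j'\bs\xi_k)$, where $\bs\xi_1,\ldots,\bs\xi_d\in\mathbb R^n$ are the columns of a matrix with independent $N_d(\bs0,\bs\Sigma)$ rows. We test $H_i:\mu_i=0$ against $\mu_i\ne0$. The $p$-values are $P_i=p(|X_i|)$, where $p(t)=2\bPhi(t)$. The level $\alpha\in(0,1)$ is fixed throughout.

Let $\cB(a)$ be the rejection set of BH at level $a$ and let $B(a)=|\cB(a)|$, so that $\cB(a)=\{i:P_i\le aB(a)/d\}$. By the step-up definition, for real $s>0$,
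\begin{equation}\label{eq:stepup}
\text{if at least $s$ of the $p$-values are at most $as/d$, then their indices all belong to $\cB(a)$.}
\end{equation}
A \emph{procedure} is a possibly randomized rejection set $\cR$ computed from $(\bs X,\bs A)$. It is \emph{covariance-free} if $n=0$. Write $R=|\cR|$ and $\delta_i=\I\{i\in\cR\}/(R\vee1)$, so that $\FDR=\sum_{i:\mu_i=0}\E\delta_i$.

\begin{definition}
A procedure is \emph{valid} if $\FDR\le\pi_0\alpha$ for all $(\bs\mu,\bs\Sigma)$, where $\pi_0=|\{i:\mu_i=0\}|/d$. For $a\le\alpha$, it \emph{matches BH at level $a$} on the event
$\cM(a)=\{\cB(a)\subseteq\cR\subseteq\cB(\alpha)\}$.
\end{definition}

\begin{lemma}\label{lem:pernull}
A procedure is valid if and only if $\E\delta_i\le\alpha/d$ whenever $\mu_i=0$.
\end{lemma}
\begin{proof}
Sufficiency follows by summation. For necessity, approximate $\bs\mu$ by vectors whose only zero coordinate is the $i$th. For these vectors $\E\delta_i=\FDR\le\alpha/d$. The laws converge in total variation because $\bs\Sigma$ is positive definite.
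\end{proof}

To prove validity we shall condition, as in \citet{FL22}, on the residuals $Y_j=X_j-\rho_{ij}X_i$, which are independent of $X_i$. The next lemma bounds the movement of the other $p$-values as $P_i$ varies.

\begin{lemma}\label{lem:move}
Let $0<u,u'\le c<1$ and $b\ge0$. If $p(|y|)\le c$ and $|y'|\ge|y|-b\,|p^{-1}(u)-p^{-1}(u')|$, then $p(|y'|)\le c\exp\{b\,|\log(u/u')|\}$.
\end{lemma}
\begin{proof}
The function $h=-\log p$ is increasing and convex on $[0,\infty)$. Put $t=p^{-1}(c)$. Since $p^{-1}(u)$ and $p^{-1}(u')$ are at least $t$, we have $h'(t)|p^{-1}(u)-p^{-1}(u')|\le|\log(u/u')|$. Hence $h(|y'|)\ge h(t)+h'(t)(|y'|-t)\ge h(t)-b\,|\log(u/u')|$.
\end{proof}

\subsection{Dependence that looks like independence}\label{subsec:mix}
Let $\Lambda$ be a measure on $\mathbb R$ of total mass $w\in(0,1)$, let $g=\Lambda*\phi$, and let $0<b\le1$. For $z\in\mathbb R$, define a mixture $Q_z$ of models with $\bs\Sigma=\bs I$ as follows. Independently for each $j$, coordinate $j$ is \emph{background} with probability $1-w$, and then $\mu_j=0$. Otherwise it is a \emph{signal}, and $\mu_j=m_j-bz$ with $m_j\sim\Lambda/w$. Under $Q_z$ the $X_j$'s are i.i.d.\ with density
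\[
f_z(y)=(1-w)\phi(y)+g(y+bz).
\]
Let $Q_z^i$ be obtained from $Q_z$ by replacing $\bs\xi_j$ with $-b\bs\xi_i+\sqrt{1-b^2}\,\bs\xi_j$ for every signal $j\ne i$. If $n=0$, then $Q_z^i=Q_z$. For a given procedure, put
\[
\psi(y,z)=\sum_{i=1}^d\E_{Q_z^i}(\delta_i\mid X_i=y),\qquad
\psi^{\pm}(v,z)=\psi\{\pm(z-v),z\}\,\phi(z-v).
\]

\begin{lemma}\label{lem:budget}
For a valid procedure, $b<1$ and every $v\in\mathbb R$,
\[
\int_{\mathbb R}\psi^+(v,z)\dd z\le\alpha .
\]
If $n=0$, this holds for both $\psi^+$ and $\psi^-$, and also for $b=1$.
\end{lemma}
\begin{proof}
Fix $i$ and $v$, and set $\mu_i=0$. Draw the labels and the $m_j$'s, $j\ne i$, as above. Let the background coordinates be independent standard normals. For each signal let
\[
\mu_j=m_j-bv+bW_j,\qquad X_j=\mu_j-bX_i+\sqrt{1-b^2}\,W_j',
\]
where the $W_j$'s and $W_j'$'s are independent standard normals. Given the labels and the means, this is a Gaussian model with a positive definite correlation matrix. By Lemma~\ref{lem:pernull}, $\E\delta_i\le\alpha/d$ in the mixture.

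Now $bW_j+\sqrt{1-b^2}\,W_j'$ is standard normal. Hence, given $X_i=y$, the pair $(\bs X_{-i},\bs A)$ has the same law as under $Q^i_{y+v}$. Summing over $i$ gives $\int\psi(y,y+v)\phi(y)\dd y\le\alpha$, which is the first claim.

Let $n=0$. Replacing $-bX_i$ by $+bX_i$ gives the claim for $\psi^-$. The mixture densities $\phi(x_i)\prod_{j\ne i}f_{v\pm x_i}(x_j)$ are continuous in $b$, so Fatou's lemma extends both claims to $b=1$.
\end{proof}

We also need to locate the BH cutoff under $Q_z$. The martingale used below is that of \citet{STS04}.

\begin{lemma}\label{lem:cutoff}
Let $F$ be the distribution function of a $p$-value under $Q_z$. If $F(u_1)\le\alpha^{-1/2}u_1$, then
$Q_z\{\alpha B(\alpha)/d\ge u_1\}\le\{(\alpha^{-1/2}-1)^2du_1\}^{-1}$.
\end{lemma}
\begin{proof}
A two-sided normal $p$-value has a nonincreasing density. So $F(u)/u$ is nonincreasing and at least $1$. Let $\widehat F$ be the empirical distribution function of the $p$-values. If $u=\alpha B(\alpha)/d\ge u_1$, then $\widehat F(u)=u/\alpha\ge\alpha^{-1/2}F(u)$. The process $\widehat F/F$ is a reverse martingale with mean one, and its variance at $u_1$ is at most $1/(du_1)$. Kolmogorov's maximal inequality gives the result.
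\end{proof}

\section{Covariance-free procedures}\label{sec:free}

\subsection{The logarithmic factor is unavoidable}
Both lower bounds of this section use the following family. Let $b=1$ and $T=\sqrt{2\log d}$. Let $m_0=T\sqrt{3(1+\eta)}/2$ with $0\le\eta<1/10$, and let $K=O(\log d)$. Take $\Lambda$ to be $2K$ times the $N(0,3)$ law restricted to $[m_0,\infty)$. Then $w\le Ke^{-m_0^2/6}\to0$, and the normal posterior formula gives
\begin{equation}\label{eq:g}
g(y+z)=K\phi\Big(\frac{y+z}2\Big)\,\Phi\Big\{\frac{3(y+z)-4m_0}{2\sqrt3}\Big\}.
\end{equation}
If $3z/2-m_0\to\infty$, the last factor tends to one uniformly in $y\ge z-1$. The signal density at $y=z$ is then about $K\phi(z)$, so the cutoff of BH at level $1/K$ is close to $z$. In the dependent models of Lemma~\ref{lem:budget}, where $z=X_i+v$, this cutoff follows the null statistic $X_i$.

\begin{theorem}\label{thm:count}
For every $\eps\in(0,1)$ there is a constant $C_\eps$ with the following property. For all sufficiently large $d$ and every valid covariance-free procedure, there is a $\bs\mu$ such that, with $a=C_\eps\alpha/\log d$,
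\[
\Prb_{\bs\mu,\bs I}\{B(a)\ge d^{1/3}\ \text{and}\ R\le\eps B(a)\}\ge1-\alpha-\eps .
\]
\end{theorem}
\begin{proof}
Take $\eta=0$, $\zeta=\eps/4$, $K=\zeta\log d/(100\alpha)$ and $Z=[0.7T,0.8T]$. For $z\in Z$, all signal means are at least $m_0-z\ge T/20$. Since
\[
g(y+z)/\phi(y)=\int e^{(m-z)y-(m-z)^2/2}\,\Lambda(\mathrm dm),
\]
and this is at most $K$ at $y=z$, we get $g(2z-v)\le Ke^{-vT/20}\phi(z-v)$ for $v\ge0$. Let $G$ be the number of rejected signals with $X_j\le z$. By Lemma~\ref{lem:budget},
\[
\int_Z\E_{Q_z}\Big(\frac G{R\vee1}\Big)\dd z
=\int_Z\int_0^\infty\psi(z-v,z)g(2z-v)\dd v\dd z\le\frac{20K\alpha}T=\zeta\,\frac T{10}.
\]
So we may fix $z\in Z$ with $\E_{Q_z}\{G/(R\vee1)\}\le\zeta$. The number $V$ of rejected background coordinates satisfies $\E_{Q_z}\{V/(R\vee1)\}\le\alpha$, by validity.

Put $N=Kd\,p(z)$, which exceeds $d^{1/3}$ for large $d$. By \eqref{eq:g}, the number of signals above $z$ is binomial with mean at most $N$. It is therefore at most $2N$ with probability $1-o(1)$. When it is, $R>2N/\zeta$ implies $(V+G)/R>1-\zeta$. It follows that
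\[
Q_z(R>2N/\zeta)\le\alpha+2\zeta+o(1).
\]
Define $\ell$ by $e^{\ell/2}=4/(\zeta\eps)$. By \eqref{eq:g}, the number of signals above $z-\ell/z$ is binomial with mean $(1+o(1))Ne^{\ell/2}$. Their $p$-values are at most $(1+o(1))Ne^\ell/(Kd)$. Take $a=3e^{\ell/2}/K$, which has the stated form. By \eqref{eq:stepup}, with probability $1-o(1)$,
\[
B(a)\ge Ne^{\ell/2}/2=2N/(\zeta\eps).
\]
The event in the theorem thus has $Q_z$-probability at least $1-\alpha-\eps/2-o(1)$. Since $Q_z$ is a mixture of the laws $\Prb_{\bs\mu,\bs I}$, a suitable $\bs\mu$ exists.
\end{proof}

\begin{remark}
The BY procedure is valid, so the order of $a$ cannot be lowered. The probability $1-\alpha$ cannot be raised, because rejecting everything with probability $\alpha$, and nothing otherwise, is valid.
\end{remark}

\subsection{The constant}
For $1\le r\le d$, define
\[
\Pi_{d,r}(a)=\sup_{\cR}\ \inf_{\bs\mu}\ \Prb_{\bs\mu,\bs I}\big[\cM(a)\cup\{B(\alpha)>r\}\big],
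\]
where the supremum is over valid covariance-free procedures. Matching is demanded only when BH makes at most $r$ discoveries, which is no restriction if $r=d$. Let
\[
C(\theta)=4+\frac1e\log\frac1{1-\theta}\quad(0\le\theta\le2/3),\qquad
C(\theta)=\frac{3\theta}2\,C(2/3)\quad(2/3<\theta\le1).
\]
Thus $C(0)=4$, $C(2/3)<4.41$ and $C(1)<6.61$.

\begin{theorem}\label{thm:sharp}
Let $d\ge r\to\infty$, with $\log r/\log d\to\theta$ and $(a/\alpha)\log r\to\kappa\in(0,\infty)$. Then
\[
\min\Big(1,\frac4\kappa\Big)\le\liminf\Pi_{d,r}(a)\le\limsup\Pi_{d,r}(a)\le\min\Big\{1,\frac{C(\theta)}\kappa\Big\}.
\]
In particular, $\Pi_{d,r}(a)\to\min(1,4/\kappa)$ if $r=d^{o(1)}$.
\end{theorem}

The first inequality is proved in Section~\ref{subsec:four}.

\begin{proof}[Proof of the last inequality]
Since $\Pi_{d,r}(a)$ is nonincreasing in $r$, the case $\theta>2/3$ follows from the case $\theta=2/3$ on replacing $r$ by $\lfloor d^{2/3}\rfloor$. So let $\theta\le2/3$. Consider a valid procedure, and let $\pi$ be its infimum in the definition of $\Pi_{d,r}(a)$.

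Fix $\eta\in(0,1/10)$ and use \eqref{eq:g} with $K=(1+\eta)/a\to\infty$. Define $Z=[z_0,z_1]$ by $d\,p(z_0)=r^{1-\eta}$ and $d\,p(z_1)=r^\eta$. Then
\[
z_1\le T,\qquad \frac{z_0^2}{T^2}\to1-(1-\eta)\theta\ge\frac{1+2\eta}3,\qquad\int_Zz\dd z\sim(1-2\eta)\log r .
\]
In particular $3z_0/2-m_0\to\infty$. Put $\ell=8(\log K)/T\to0$. All estimates below are uniform in $z\in Z$.

\emph{Step 1: densities.} By \eqref{eq:g},
\begin{equation}\label{eq:ratio}
f_z(z-v)/\phi(z-v)\le1+(1+o(1))Ke^{-zv/2}\qquad(|v|\le\ell).
\end{equation}
On $(-\infty,-z+\ell]$, the density and the total mass of the signal component are both at most
\[
we^{-(m_0-\ell)^2/2}\le Ke^{-2m_0^2/3+T\ell}=K^9d^{-1-\eta}=o(1/d).
\]
Since $\phi(z)\ge p(z)\ge1/d$, it follows that $f_z\le2\phi$ on $[-z,-z+\ell]$.

\emph{Step 2: the two BH sets.} Let $u_1=p(z-\ell)$. Since $z-\ell\ge T/2$, we have $p(z-\ell/2)\le u_1e^{-(z-\ell)\ell/2}\le u_1/K^2$. Therefore
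\[
F(u_1)\le u_1+Kp(z-\ell/2)+o(1/d)=(1+o(1))u_1.
\]
Also $r^\eta\le du_1\le K^9r^{1-\eta}=o(r)$. By Lemma~\ref{lem:cutoff}, with probability $1-o(1)$ we have $B(\alpha)\le r$, and $|X_j|\ge z-\ell$ for every $j\in\cB(\alpha)$.

Let $N_+$, $N_-$ and $N_*$ count the $X_j$'s in $[z,\infty)$, $(-\infty,-z]$ and $[z,z+\eta/T]$, respectively, and put $N=Kd\,p(z)\to\infty$. These counts are binomial, with
\[
\E N_+\sim N,\qquad \E N_-=o(N),\qquad \E N_*\ge(1-o(1))N(1-e^{-z\eta/(2T)}).
\]
Hence, with probability $1-o(1)$,
\[
aN_+\ge d\,p(z),\qquad N_++N_-\le(1+\eta)\frac{2T}{z\eta}N_* .
\]
By \eqref{eq:stepup}, the first of these gives $\{j:X_j\ge z\}\subseteq\cB(a)$.

\emph{Step 3: accounting for the rejections.} The events of Step~2 and $\cM(a)$ hold together with $Q_z$-probability at least $\pi-o(1)$. When they do, $R\ge1$ and every index counted by $N_*$ is rejected. Thus
\[
1=\sum_i\delta_i\le\sum_i\delta_i\,\I\{z-\ell\le|X_i|\le z\}+(1+\eta)\frac{2T}{z\eta}\sum_i\delta_i\,\I\{z\le X_i\le z+\eta/T\}.
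\]
For $-\eta/T\le v\le0$, the ratio in \eqref{eq:ratio} is eventually at most $(1+\eta)K$. Taking expectations and using Step~1,
\begin{align*}
\pi-o(1)\le{}&\int_0^\ell\big[\{1+(1+\eta)Ke^{-zv/2}\}\psi^+(v,z)+2\psi^-(v,z)\big]\dd v\\
&+(1+\eta)^2\frac{2KT}{z\eta}\int_{-\eta/T}^0\psi^+(v,z)\dd v .
\end{align*}
Multiply by $z$, integrate over $Z$, and apply Lemma~\ref{lem:budget} for each $v$. This gives
\[
\{\pi-o(1)\}(1-2\eta)\log r\le\alpha\Big\{(1+\eta)K\int_0^\infty\max_{z\in Z}ze^{-zv/2}\dd v+3T\ell+2(1+\eta)^2K\Big\}.
\]
Splitting the integral at $2/z_1$ and $2/z_0$ shows that it equals $2+(2/e)\log(z_1/z_0)$. Moreover, $T\ell=o(K)$, $\alpha K/\log r\to(1+\eta)/\kappa$ and $\limsup z_1^2/z_0^2\le1/(1-\theta)$. Hence
\[
\limsup\pi\le\frac{(1+\eta)^3}{1-2\eta}\cdot\frac{C(\theta)}\kappa .
\]
Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\subsection{A procedure attaining the constant four}\label{subsec:four}

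\begin{definition}[Randomized BH]\label{def:rbh}
Given $a<\alpha$ and $r\le d$, draw $U$ uniformly from $(a/\alpha,1)$ and put $\widehat a=a/U$. Reject $\cB(\widehat a)$ if $B(\widehat a)\le r$, and reject nothing otherwise.
\end{definition}

\begin{theorem}\label{thm:four}
For every $\kappa\in(0,4)$ there is an $r_0$, depending only on $\kappa$, such that randomized BH with $a=\kappa\alpha/\log r$ is valid whenever $d\ge r\ge r_0$.
\end{theorem}

The proof gains two factors of $2$ over the BY calculation. One arises because no statistic moves faster than $X_i$ when the residuals are fixed. The other arises because the cutoff can follow $X_i$ at a substantial cost in only one of its two tails.

\begin{proof}
Let $\mu_i=0$. The level $\widehat a$ has density $a^*/t^2$ on $(a,\alpha)$, where $a^*=a/(1-a/\alpha)$.

\emph{Step 1: averaging over the level.} For real $k>0$, let $q_k$ be the point of $[a,\alpha]$ nearest to $\min_{j\ge k}dP_{(j)}/j$, with $q_k=\alpha$ for $k>d$. Put $c_k=kq_k/d$. The map $k\mapsto c_k$ increases from $0$ to $\infty$ and is proportional to $k$ on each interval $(j-1,j]$. It skips exactly the intervals $(jq_j/d,jq_{j+1}/d]$, $1\le j\le d$. Apart from finitely many $t\in(a,\alpha)$, we have $B(t)=j$ if and only if $q_j<t<q_{j+1}$. Therefore
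\begin{equation}\label{eq:identity}
\E(\delta_i\mid\bs X)\le\sum_{j=1}^d\int_{q_j}^{q_{j+1}}\frac{\I\{P_i\le jt/d\}}j\,\frac{a^*}{t^2}\dd t
=\frac{a^*}d\Big[\frac1{P_i}-\int_0^\infty\frac{\I\{P_i\le c_k\}}{c_k}\,\frac{\mathrm dk}k\Big].
\end{equation}
To see the equality, substitute $c=jt/d$. The sum becomes $a^*/d$ times the integral of $\I\{c\ge P_i\}c^{-2}$ over the skipped intervals. The integral over $(0,\infty)$ is $1/P_i$, and $\mathrm dc=c_k\dd k/k$ on the part that is not skipped.

Condition on the residuals $Y_j$. The data are then determined by the sign $\sigma$ of $X_i$ and by $u=P_i$, which are independent and uniform. Write $c_k^\sigma(u)$ for the resulting value of $c_k$, and put
\[
I_k^\sigma=\int_0^1\frac{\I\{u\le c_k^\sigma(u)\}}{c_k^\sigma(u)}\dd u .
\]
Values $u<a/d$ contribute at most $a/d$ to $\E(\delta_i\mid\bs Y)$ and at most $1/k$ to $I_k^\sigma$. Values $u>\alpha r/d$ contribute to neither, for $k\le r$. Integrating \eqref{eq:identity} over the remaining $u$, and keeping only $1\le k\le r$, gives
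\begin{equation}\label{eq:cost}
\E(\delta_i\mid\bs Y)\le\frac{a^*}d\Big\{2+\log\frac\alpha a+\frac12\sum_{\sigma=\pm}\int_1^r(1-I_k^\sigma)\frac{\mathrm dk}k\Big\}.
\end{equation}

\emph{Step 2: $I_k^\sigma\ge1/2$ for both signs.} Fix $\sigma$ and drop it from the notation. The function $c_k(\cdot)$ is continuous with values in $[ak/d,\alpha k/d]$. It thus has a smallest fixed point $u_k$, and $c_k(u)>u$ for $u<u_k$. Note that $u_k$ is nondecreasing in $k$.

If $q_k(u_k)=\alpha$, then $c_k(u)\le u_k$ for all $u$. Otherwise there is an integer $j\ge k$ such that, at $u=u_k$, some $j$ of the $p$-values are at most $c=jq_k(u_k)/d$, and $c\ge u_k$. By Lemma~\ref{lem:move} with $b=1$, these $p$-values are at most $cu_k/u$ at any $u\le u_k$. In both cases $c_k(u)\le u_k^2/u$ for $u\le u_k$. Hence $I_k\ge\int_0^{u_k}u/u_k^2\dd u=1/2$.

\emph{Step 3: one sign contributes almost nothing.} Let $k^\sigma$ be the minimum of $B(a)$ over $u$ when the sign is $\sigma$. Choose $\sigma$ with $k^\sigma\ge k^{-\sigma}$, and work with this sign. For $k\le k^\sigma$ we have $q_k\equiv a$, so $I_k=1$.

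Fix $\eta\in(0,1/2)$. Let $k\ge1$ satisfy $k^\sigma/\eta<k\le r^{1-\eta}/2$, and put $k'=k/(1-\eta)$. We claim that, for $r$ large in terms of $\kappa$ and $\eta$,
\begin{equation}\label{eq:slow}
c_k(u)\le u_{k'}(u_{k'}/u)^\eta\qquad(u\le u_{k'}).
\end{equation}
This is immediate if $q:=q_{k'}(u_{k'})$ equals $\alpha$. Otherwise choose $j\ge k'$ indices whose $p$-values at $u_{k'}$ are at most $c=jq/d$. Let $x_*=p^{-1}(u_{k'})$. Since $u_{k'}\le r^{-\eta}$, we have $x_*^2\ge\eta\log r$ for large $r$.

For each chosen index $l$, one of the two affine functions $x\mapsto\pm(Y_l+\rho_{il}\sigma x)$ equals $|X_l|$ at $x=x_*$. This function is a lower bound for $|X_l|$ whenever $X_i=\sigma x$, $x\in\mathbb R$. Call $l$ \emph{receding} if its slope is less than $-\eta$. Whenever $X_i$ has sign $-\sigma$, a receding index has $|X_l|\ge p^{-1}(c)+\eta x_*$. For large $r$ it then has
\[
P_l\le ce^{-\eta^2x_*^2/2}\le(\alpha j/d)\,r^{-\eta^3/2}\le a\eta j/d .
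\]
If at least $\eta j$ indices were receding, \eqref{eq:stepup} would give $k^{-\sigma}\ge\eta j>k^\sigma$, a contradiction. So at least $(1-\eta)j\ge k$ of them are not receding. By Lemma~\ref{lem:move} with $b=\eta$, their $p$-values at $u\le u_{k'}$ are at most $c(u_{k'}/u)^\eta$. Thus $q_k(u)\le q(u_{k'}/u)^\eta/(1-\eta)$, which is \eqref{eq:slow}.

Integrating the reciprocal of \eqref{eq:slow} over $(0,u_k)$,
\[
I_k\ge\frac{(u_k/u_{k'})^{1+\eta}}{1+\eta}\ge1-\eta-\log\frac{u_{k'}}{u_k}.
\]
On $[1,r]$ the nondecreasing function $\log u_k$ varies by at most $\log(\alpha r/a)$, and $\log(k'/k)$ is a constant no larger than $2\eta$. So the integral of $\log(u_{k'}/u_k)$ against $\mathrm dk/k$ telescopes to at most $2\eta\log(\alpha r/a)$. The values of $k\in[1,r]$ not yet treated have $\mathrm dk/k$-measure at most $\log(2/\eta)+\eta\log r$. Altogether,
\[
\int_1^r(1-I_k^\sigma)\frac{\mathrm dk}k\le(4\eta+o(1))\log r .
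\]

Insert this in \eqref{eq:cost}, and use Step~2 for the other sign. We obtain $\E\delta_i\le\kappa\{1/4+2\eta+o(1)\}\alpha/d$, where the $o(1)$ depends only on $\kappa$, $\eta$ and $r$. Choose $\eta$ with $\kappa(1/4+2\eta)<1$ and apply Lemma~\ref{lem:pernull}.
\end{proof}

\begin{proof}[Proof of the first inequality in Theorem~\ref{thm:sharp}]
Let $0<\kappa'<\min(4,\kappa)$, and run randomized BH with $\kappa'\alpha/\log r$ in place of $a$. It is valid for large $r$. It matches BH at level $a$ whenever $\widehat a\ge a$ and $B(\alpha)\le r$, and $\Prb(\widehat a\ge a)\to\kappa'/\kappa$. Let $\kappa'\uparrow\min(4,\kappa)$.
\end{proof}

\section{Covariance estimated from a Wishart matrix}\label{sec:wishart}

\subsection{One degree of freedom removes the logarithmic factor}
In the dependent models of Lemma~\ref{lem:budget}, the rejected statistics are strongly correlated with a null statistic. We now use $\bs A$ to check for such correlation within the set that BH proposes to reject. No bound on the $\tau_i$'s is needed. The scheme resembles the propose-test-release method of \citet{DworkLei09}. Averaging over the logarithm of the level also appears in \citet[proof of Theorem~3.4]{Wei26}.

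For a set $S$ of size $s\ge1$, let $\bs A_S$ be the corresponding principal submatrix, and put
\[
D_S=\frac1s\min\Big\{\frac{|\operatorname{tr}\bs A_S-ns|}{\sqrt n},\ \Big\|\frac{\bs A_S}n-\bs I\Big\|_F\Big\}.
\]

\begin{definition}[Checked BH]
Fix $\eps\in(0,1)$, and let $L_s=\log(es/\eps)$ and $\gamma_s=(\eps/5)^6L_s^{-8}$. Draw $U$ uniformly from $(3,4)$, and put $\widehat a=\alpha e^{-\eps U}$ and $S=\cB(\widehat a)$. Reject $S$ if it is nonempty and $D_S\le\gamma_{|S|}$. Otherwise reject nothing.
\end{definition}

\begin{theorem}\label{thm:wishart}
Checked BH is valid for all $d\ge1$ and $n\ge1$. Moreover, with $a=e^{-4\eps}\alpha$, the following hold for all such $d$ and $n$ and all $\bs\mu$.
\begin{enumerate}
\item[(i)] There is an $N$, depending only on $\eps$, such that
$\Prb_{\bs\mu,\bs I}[\{n\vee B(a)\ge N\}\setminus\cM(a)]\le\eps$.
\item[(ii)] There is an $N$, depending only on $\eps$ and $\bar\lambda$, such that
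$\Prb_{\bs\mu,\bs\Sigma}[\{B(a)\ge N\}\setminus\cM(a)]\le\eps$ whenever $\lambda_{\max}(\bs\Sigma)\le\bar\lambda$.
\end{enumerate}
\end{theorem}

We first show that a correlated set is unlikely to pass the check.

\begin{lemma}\label{lem:anti}
Let $S$ be fixed, $i\in S$, and $\beta^2=s^{-1}\sum_{j\in S\setminus\{i\}}\rho_{ij}^2>0$. Then $\Prb(D_S\le\gamma)\le4\sqrt\gamma/\beta$ for every $\gamma>0$.
\end{lemma}
\begin{proof}
Let $\lambda=\lambda_{\max}(\bs\Sigma_S)$, so that $\lambda\ge(\bs\Sigma_S^2)_{ii}=1+s\beta^2$. With $y=s\gamma$, it suffices to prove the bound $4\{y/(\lambda-1)\}^{1/2}$. We may assume $y\le(\lambda-1)/2$.

Let $\omega_n(t)=\sup_c\Prb(|\chi_n^2-c|\le t\sqrt n)$. Then $\omega_1(t)=\Prb(\chi_1^2\le2t)\le\sqrt{2t}$. For $n\ge2$ the $\chi_n^2$ density is at most $(2n)^{-1/2}$, directly for $n=2$ and by Stirling's inequality otherwise. So $\omega_n(t)\le\min(1,\sqrt2\,t)\le\sqrt{2t}$.

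Since $\operatorname{tr}\bs A_S$ is $\lambda\chi_n^2$ plus an independent variable, the first term in the minimum is at most $y$ with probability at most $\omega_n(y/\lambda)\le\sqrt{2y/\lambda}$.

The quadratic form at a leading eigenvector shows that the second term is at least $|\lambda\chi_n^2/n-1|$. This is at most $y$ with probability at most $\omega_n(y\sqrt n/\lambda)$, which suffices for $n=1$. For $n\ge2$ that probability is at most $\sqrt{2n}\,y/\lambda$. The same event forces $1-\chi_n^2/n\ge(\lambda-1)/(2\lambda)$, so by Markov's inequality its probability is also at most $2\lambda\sqrt{2/n}/(\lambda-1)$. The geometric mean of these two bounds is $2\{y/(\lambda-1)\}^{1/2}$. Adding the bounds for the two terms proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wishart}]
Let $\mu_i=0$, and condition on the residuals and on the sign of $X_i$. Then $S$, its size $s$, and the quantity $\beta$ of Lemma~\ref{lem:anti} are functions of $u=P_i$ and $t=\widehat a$. Put $\bar a=\alpha e^{-3\eps}$ and $u_0=\eps\bar a/d$. For $\nu>0$, call $(u,t)$ \emph{$\nu$-good} if $u\ge u_0$, $i\in S$ and $\beta^2\le\nu^3L_s^{-8}$. Write $\Delta_x=\nu L_x^{-2}$ for $x\ge1$.

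\emph{Step 1: stability.} Suppose $(u,t)$ and $(u',t')$ are $\nu$-good, with sizes $s$ and $s'$, and that $t'\ge te^{3\Delta}$, where $\Delta=\Delta_s$. We show that $s'\ge se^{-\eps}$.

The range of the levels forces $3\Delta\le\eps$. Put $c=t'e^{-3\Delta}s/d\ge ts/d$. If $u'>c$, then $s'\ge du'/t'>se^{-3\Delta}$. Otherwise $u,u'\in[u_0,c]$, so $|\log(u/u')|\le L_s$. At most $s\beta^2L_s^2/\Delta^2\le s\Delta$ members $j\ne i$ of $S$ have $|\rho_{ij}|>\Delta/L_s$. By Lemma~\ref{lem:move}, at least $s(1-\Delta)\ge se^{-2\Delta}$ of the $p$-values at $u'$ are at most $ce^\Delta=t'se^{-2\Delta}/d$. So $s'\ge se^{-2\Delta}$ by \eqref{eq:stepup}.

\emph{Step 2: the contribution of good pairs.} For each $t$, let $m(t)$ and $M(t)$ be the smallest and largest sizes taken on a set of $\nu$-good $u$ of positive measure. Set both equal to $1$ if there is no such size. Since $i\in S$ implies $u\le ts/d$,
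\[
\int_0^1\frac{\I\{(u,t)\text{ is $\nu$-good}\}}s\dd u\le\int_0^{tM(t)/d}\frac{\mathrm du}{m(t)\vee(du/t)}=\frac td\Big\{1+\log\frac{M(t)}{m(t)}\Big\}.
\]
Let $E_x=\{t:e^\eps m(t)<x\le M(t)\}$. Since $\Delta_x$ is decreasing, Step~1 shows that any two points of $E_x$ have ratio less than $e^{3\Delta_x}$. Hence $\Prb(\widehat a\in E_x)\le3\Delta_x/\eps$, and
\[
\E\log\frac{M(\widehat a)}{m(\widehat a)}\le\eps+\int_1^\infty\frac{3\Delta_x}\eps\,\frac{\mathrm dx}x\le\eps+\frac{3\nu}\eps .
\]

\emph{Step 3: averaging over $\bs A$.} The matrix $\bs A$ is independent of $(\bs X,U)$. Suppose $u\ge u_0$, $i\in S$, and the check is passed with probability greater than $\omega\in(0,1)$. By Lemma~\ref{lem:anti}, $(u,t)$ is then $\nu(\omega)$-good, where $\nu(\omega)=16^{1/3}(\eps/5)^2\omega^{-2/3}$. Since $\int_0^1\nu(\omega)\dd\omega\le\eps^2/3$,
\[
\E\delta_i\le u_0+\frac{\bar a}d\int_0^1\Big\{1+\eps+\frac{3\nu(\omega)}\eps\Big\}\dd\omega\le\frac{\bar a}d(1+3\eps)\le\frac\alpha d .
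\]
This proves validity.

\emph{Step 4: matching.} The event $\cM(a)$ can fail only if $S$ is nonempty and fails the check. For fixed $S$, let $\bar\rho^2=s^{-2}\sum_{j\ne k\in S}\rho_{jk}^2$. After division by $s$, the two terms defining $D_S$ have second moments $2\bar\rho^2+2/s$ and at most $\bar\rho^2+2/n$. Hence
\[
\Prb(D_S>\gamma_s)\le2\gamma_s^{-2}\{\bar\rho^2+1/(n\vee s)\}.
\]
Here $\bar\rho=0$ in (i), and $\bar\rho^2\le\bar\lambda/s$ in (ii). Also $s\ge B(a)$, $\gamma_s\ge\gamma_{n\vee s}$, and $\gamma_x^{-2}/x\to0$ as $x\to\infty$. Both claims follow by conditioning on $(\bs X,U)$.
\end{proof}

\subsection{A fixed number of degrees of freedom does not suffice uniformly}

\begin{theorem}\label{thm:fixed}
Fix $n\ge1$, $N\ge1$ and $0<a\le\alpha$. There is an $\eps>0$ such that, for all sufficiently large $d$, every valid procedure satisfies
\[
\sup_{\bs\mu}\Prb_{\bs\mu,\bs I}\big[\{B(a)\ge N\}\setminus\cM(a)\big]>\eps .
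\]
\end{theorem}
\begin{proof}
Let $K=8/a$, and choose $\ell>0$ with $40Ke^{-\ell/2}\le\alpha^{-1/2}-1$. Put $C_1=3e^\ell/\alpha$ and fix $J>80KC_1$. Let $N_0$ be a constant that is sufficiently large in terms of these and of $N$. Define $z_0$ by $d\bPhi(z_0)=N_0$, and let $Z=[z_0,z_0+J/z_0]$. For large $d$ and $z\in Z$, the number $N_z=d\bPhi(z)$ lies in $[N_0e^{-J}/2,N_0]$.

In Section~\ref{subsec:mix}, take $b=1-1/J$ and put $\vartheta=1/2+1/J$. Let $\Lambda$ have mass $w=K\phi(z_0)/\phi\{(1-\vartheta)z_0\}\to0$ at the single point $(\vartheta+b)z_0$. For $z=z_0+\zeta/z_0\in Z$, the signal mean is $m_z=\vartheta z_0-b\zeta/z_0$, and
\[
\frac{g(y+bz)}{\phi(y)}=K_ze^{m_z(y-z)},\qquad K_z=K\exp\Big\{\zeta\Big(\frac5{2J}-\frac1{J^2}\Big)+o(1)\Big\}\in[K/2,13K].
\]

\emph{Step 1: the two BH sets.} Let $W=\{i:z\le X_i\le z+1/z_0\}$. On this interval $K/2\le f_z/\phi\le40K$. So $|W|$ is binomial with mean between $0.3KN_z$ and $40KN_z$. With probability at least $0.9$, we have $|W|\ge KN_z/4=2N_z/a\ge N$, and then $W\subseteq\cB(a)$ by \eqref{eq:stepup}.

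For $u_1=p(z-\ell/z_0)$, Mills' ratio gives
\[
\frac{F(u_1)}{u_1}\le1+(1+o(1))\frac{K_ze^{-\vartheta\ell}}{1-\vartheta}\le\alpha^{-1/2},
\]
and $du_1\sim2e^\ell N_z$. By Lemma~\ref{lem:cutoff}, $B(\alpha)\le C_1N_z$ with probability at least $0.9$. Let $E$ be the intersection of these two events. It depends only on $\bs X$, and $Q_z(E)\ge0.8$.

\emph{Step 2: the dependence cannot be detected reliably.} The density of $(\bs X,\bs\xi)$ under $Q_z^i$ relative to $Q_z$ is
\[
\mathcal L_i=\prod_{j\ne i}\big[1+\varrho(X_j)\{k(\bs\xi_j,\bs\xi_i)-1\}\big].
\]
Here $\varrho(y)=g(y+bz)/f_z(y)$, and $k(\cdot,\bs\xi_i)$ is the density of $N_n\{-b\bs\xi_i,(1-b^2)\bs I\}$ relative to $N_n(\bs0,\bs I)$. The event $O_i=\{\|\bs\xi_i\|^2\le2n\}$ has probability at least $1/2$. On it, $k\le\bar k=(1-b^2)^{-n/2}e^n$, and hence
\[
\E_{Q_z}(\mathcal L_i^2\mid X_i,\bs\xi_i)\le\exp\{\bar k\,d\,\E\varrho(X_1)^2\}.
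\]
Use $\varrho\le1$ above $z$. Below $z$, use $f_z\ge\phi/2$ and $\phi(z-v)\le\phi(z)e^{zv}$. This gives
\[
d\,\E\varrho(X_1)^2\le dw\bPhi(z-m_z)+\frac{2dK_z^2\phi(z)}{2m_z-z}\sim N_z\Big(\frac{K_z}{1-\vartheta}+JK_z^2\Big).
\]
So on $O_i$ the conditional second moment of $\mathcal L_i$ is at most a constant $C_2$, free of $d$ and $z$.

\emph{Step 3: conclusion.} Let $\mathcal F=\{B(a)\ge N\}\setminus\cM(a)$, and suppose $\Prb_{\bs\mu,\bs I}(\mathcal F)\le\eps$ for all $\bs\mu$. Then $Q_z(\mathcal F)\le\eps$. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_iQ_z^i(i\in W,\,O_i,\,\mathcal F)\le(C_2\E|W|)^{1/2}(\eps\,\E|W|^2)^{1/4}\le0.3N_z,
\]
if $\eps$ is a sufficiently small constant. Under $Q_z^i$, the vector $\bs X$ has the same law as under $Q_z$ and is independent of $\bs\xi_i$. Thus
\[
\sum_iQ_z^i(i\in W,\,O_i,\,E)\ge\tfrac12\E(|W|\I_E)\ge0.8N_z .
\]
On $E\setminus\mathcal F$, every $i\in W$ has $\delta_i\ge1/(C_1N_z)$. Consequently,
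\[
\frac1{2C_1}\le\sum_i\E_{Q_z^i}(\delta_i\I\{i\in W\})=\int_z^{z+1/z_0}\psi(y,z)f_z(y)\dd y\le40K\int_{-1/z_0}^0\psi^+(v,z)\dd v .
\]
Integrating over $Z$ and applying Lemma~\ref{lem:budget} gives $J\le80KC_1\alpha$. This contradicts the choice of $J$.
\end{proof}

\begin{remark}
Fix $0<a<\alpha$, and let $n$ depend on $d\to\infty$. Valid procedures with $\inf_{\bs\mu}\Prb_{\bs\mu,\bs I}\{\cM(a)\}\to1$ exist if and only if $n\to\infty$. Sufficiency follows from Theorem~\ref{thm:wishart}(i), with $\eps\to0$ slowly. Necessity follows from Theorem~\ref{thm:fixed} along a subsequence on which $n$ is constant. That theorem also covers $n=0$, since a procedure may ignore $\bs A$.
\end{remark}

\section{Discussion}\label{sec:discussion}
These results show how far the requirement $n\ge d$ of \citet{GS26} can be relaxed when the aim is to keep the BH bound and to match BH under independence. Any $n\to\infty$ is enough uniformly in the means, and $n=1$ is enough when there are many discoveries. At $n=0$, every valid procedure pays a factor of order $\log d$.

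The two procedures given here serve to locate these limits. We have not optimized their finite-sample constants, and those of checked BH are too conservative for routine use. Both use external randomization, and checked BH may reject nothing when the discoveries are strongly correlated.

The main gap is the constant in Theorem~\ref{thm:sharp} when $r$ is a power of $d$. For $r=d$ we have only placed it between $4$ and $6.61$. We also do not know whether a deterministic procedure attains the constant $4$, or how fast the smallest failure probability in Theorem~\ref{thm:fixed} decreases with $n$ and $N$.

\end{document}
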